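# A Short Proof of the Asymptotic Optimality of Gradient Descent for the Baire Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley and Braun proved that their gradient descent, which retains all ties, minimises the sum of the pairwise $\epsilon$-Baire distances over all permutations of $n$ channels when $\epsilon$ is sufficiently small. We prove this by one count and one inequality. The proof gives more: for $0<\epsilon<1/d$, where $d$ is the number of data pairs, the output is exactly the set of optimal permutations. The order $1/d$ cannot be improved. We also reprove the $O(n^2d)$ run-time bound for the variant which follows a single path. This variant is optimal for $0<\epsilon<1/d$ if it meets no tie, and is always within a factor $1+d\epsilon$ of the optimum. When ties are allowed and the alphabet is part of the input, exact minimisation for small $\epsilon$ is NP-hard.

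## Keywords

**Baire Distance, Ultrametrics, Gradient Descent, Lexicographic Order, Multi-Channel Data**

## 1. Introduction

The Baire distance compares two words by their longest common prefix, and it leads to fast hierarchical clustering [1]. For multi-channel data it depends on the order in which the channels are read. Bradley and Braun [2] therefore ask for an order which minimises the sum of all pairwise distances. Their main result, Theorem 2.12 of [2], says that a gradient descent finds a global minimum whenever the base $\epsilon$ of the distance is below some constant $C\in(0,1)$. Their Theorem 2.18 bounds the run-time of a single-path descent by $O(n^2d)$.

The proof in [2] is the only earlier one known to us. It expands the cost according to the exact set of channels on which a pair agrees, and regroups the terms by means of stars in a simplicial complex. It then obtains a constant for each competing permutation by continuity, and takes the least of these constants.

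In this paper, both theorems are proved from the definitions. The weights along a path simply count the pairs at each distance, so they are integers whose sum is at most $d$. Hence a loss of one pair at some step cannot be recovered later if $\epsilon<1/d$. This makes the expansion, the simplicial complex and the continuity argument unnecessary, and it gives the explicit value $C=1/d$.

The algorithms are those of [2]. The counting formula for the weights appears there as Lemma 2.15, the relation between weights and cost as Lemma 2.7, and the comparison of two costs at their first differing coefficient in Lemma 2.11. None of these lemmas is assumed here. Expressing lexicographic priorities by rapidly decreasing weights is a standard device in optimisation, cf. [3]. Our contribution to the main theorem is the direct route and the explicit constant.

The introduction of [2] combines the two theorems into the statement that the asymptotic minimum is found in time $O(n^2d)$. However, the first theorem concerns an algorithm which retains all ties, and the second an algorithm which breaks them. We prove the combined statement when no tie occurs, and in general with "minimum" understood up to a factor tending to $1$ as $\epsilon\to0$. We do not prove it for exact minima in the presence of ties: Section 3 shows that this would imply P = NP. Related hardness results are known for ordering the columns of a table [4] and for lexicographically optimal vertex orders [5].

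## 2. Optimal Baire Distances by Counting Pairs

We first fix the cost function and the weights. The main theorem follows in Section 2.2, and the run-time bound in Section 2.3.

### 2.1. Cost Function and Weights

Let $X$ be a finite data set with $|X|\ge2$, and let $p_1,\dots,p_n$ be channels, *i.e.* maps from $X$ to an alphabet. Write $N=\{1,\dots,n\}$. A *pair* is an element of $X^2$, and $d=|X|^2$. A pair $(x,y)$ *agrees* in channel $i$ if $p_i(x)=p_i(y)$. Otherwise channel $i$ *separates* it.

**Definition 2.1.** *For $\sigma\in S_n$, let $\ell_\sigma(x,y)$ be the largest $k\in\{0,\dots,n\}$ such that $(x,y)$ agrees in the channels $\sigma(1),\dots,\sigma(k)$. For $\epsilon\in(0,1)$, the cost of $\sigma$ is the sum of Baire distances*

$$E^\sigma(\epsilon)=\sum_{(x,y)\in X^2}\epsilon^{\ell_\sigma(x,y)}.$$

Let $c(I)$ be the number of pairs which agree in all channels of $I\subseteq N$. Consider the directed graph whose vertices are the subsets of $N$, with an arc $I\to I\cup\{i\}$ for each $i\notin I$. This arc has the *weight*

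$$c(I)-c(I\cup\{i\}),$$

which is the number of pairs agreeing on $I$ and separated by $i$.

These are the weights of [2]. There, a vertex $I$ is weighted by the sum, over $U\supseteq I$, of the number of pairs agreeing exactly on $U$. That sum is $c(I)$, and an arc is weighted by the difference between its ends.

A permutation $\sigma$ corresponds to the path from $\varnothing$ to $N$ whose arc $e_k^\sigma$, for $0\le k<n$, adds $\sigma(k+1)$ to $\{\sigma(1),\dots,\sigma(k)\}$. By the definition of $\ell_\sigma$,

$$\text{the weight of } e_k^\sigma \text{ is the number of pairs with } \ell_\sigma=k. \tag{1}$$

### 2.2. Optimality of Gradient Descent

**Algorithm 2.2.** (Gradient descent, Algorithm 2.10 of [2]) *Input.* The weighted graph. Set $V_0=\{\varnothing\}$.

*Step $k=0,\dots,n-1$.* Let $\mu_k$ be the least weight of an arc with origin in $V_k$. Collect all arcs of weight $\mu_k$ with origin in $V_k$, and let $V_{k+1}$ be the set of their endpoints.

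*Output.* The set $\mathcal S$ of permutations all of whose arcs have been collected.

**Remark 2.3.** This wording settles two points in the text of [2]. The condition $e\in E_{\nu-1}$ printed there must mean $e\in E_0$, since the arcs collected in one step do not start where those of the next step start. Also, all paths from $\varnothing$ to $N$ have total weight $c(\varnothing)-c(N)$, so the output must mean the paths made of collected arcs. This is how it is used in Lemma 2.11 of [2].

The following contains Theorem 2.12 of [2], with $C=1/d$.

**Theorem 2.4.** *For $0<\epsilon<1/d$, the permutations minimising $E^\sigma(\epsilon)$ are exactly those in $\mathcal S$.*

*Proof.* No $V_k$ is empty, so following collected arcs backwards from $N$ gives some $\sigma\in\mathcal S$. By (1), every member of $\mathcal S$ has $\mu_j$ pairs at distance $\epsilon^j$ for each $j<n$, and the remaining pairs at distance $\epsilon^n$. So all members have the same cost.

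Let $\tau\notin\mathcal S$, and let $e_k^\tau$ be its first arc which was not collected. The earlier arcs have weights $\mu_0,\dots,\mu_{k-1}$. The arc $e_k^\tau$ starts in $V_k$, so its integer weight is at least $\mu_k+1$. Hence, by (1),

$$E^\tau(\epsilon)\;\ge\;\sum_{j=0}^{k}\mu_j\epsilon^j+\epsilon^k\;>\;\sum_{j=0}^{k}\mu_j\epsilon^j+d\,\epsilon^{k+1}\;\ge\;E^\sigma(\epsilon).$$

The first inequality discards the pairs with $\ell_\tau>k$, and the second is $d\epsilon<1$. The third holds because at most $d$ pairs have $\ell_\sigma>k$, each contributing at most $\epsilon^{k+1}$. □

This completes the proof of the main theorem.

### 2.3. Run-Time of a Single Descent

A single path can be followed without constructing the graph. We count a comparison of two channel values as one operation.

**Algorithm 2.5.** (Algorithm 2.17 of [2]) *Input.* The data and the channels. Set $J=\varnothing$ and $Z=X^2$.

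*Step $k=0,\dots,n-1$.* For each $i\notin J$, count the pairs in $Z$ separated by $i$. Choose an $i$ with least count, set $\sigma(k+1)=i$, add $i$ to $J$, and delete from $Z$ the pairs separated by $i$.

*Output.* The permutation $\sigma$.

We say that a *tie* occurs if, in some step, more than one channel has the least count. Part 1 of the next theorem is Theorem 2.18 of [2].

**Theorem 2.6.** *Algorithm 2.5 has the following properties.*

1. *Its run-time is $O(n^2d)$.*
2. *If no tie occurs, its output $\sigma$ is the unique optimal permutation for all $0<\epsilon<1/d$.*
3. *However ties are broken, $E^\sigma(\epsilon)\le(1+d\epsilon)\min_\tau E^\tau(\epsilon)$ for all $\epsilon\in(0,1)$.*

*Proof.* 1. Each of the $n$ steps makes at most $n+1$ passes through a list of at most $d$ pairs.

2\. At the start of each step, $Z$ consists of the pairs agreeing on $J$. So the counts are the weights of the arcs leaving $J$. Without ties, induction shows that $V_k=\{J\}$ at the start of Step $k$, and that Algorithm 2.2 collects only the arc chosen here. Thus $\mathcal S=\{\sigma\}$, and Theorem 2.4 applies.

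3\. If all channels are constant, all costs coincide. Otherwise, let $k<n$ be the number of constant channels, and let $a\ge1$ be the least number of pairs separated by a non-constant channel. The algorithm takes the constant channels first, and then a channel separating $a$ pairs. So

$$E^\sigma(\epsilon)\le a\epsilon^k+d\epsilon^{k+1}\le(1+d\epsilon)\,a\epsilon^k.$$

Every $\tau$ has a non-constant channel among its first $k+1$ channels. Hence at least $a$ pairs have $\ell_\tau\le k$, and $E^\tau(\epsilon)\ge a\epsilon^k$. □

## 3. Limits of Gradient Descent

This section shows why the restrictions on $\epsilon$ and on ties are needed. It is not used in the proofs above. Permutations are written as lists $(\sigma(1),\dots,\sigma(n))$.

### 3.1. Size of the Constant

**Example 3.1.** Let $t\ge2$. Take $4t$ data points with three binary channels, whose words $000$, $100$, $011$, $111$ occur $t+1$, $t-1$, $t$, $t$ times, respectively. Then $d=16t^2$. Channel 1 separates $8t^2-2$ pairs, while the identical channels 2 and 3 separate $8t^2$ pairs. So $\mathcal S$ consists of $\sigma=(1,2,3)$ and $(1,3,2)$. For $\sigma$ and $\tau=(2,3,1)$, the numbers of pairs at each distance are:

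| Distance | $1$ | $\epsilon$ | $\epsilon^2$ | $\epsilon^3$ |
|---|---|---|---|---|
| $\sigma$ | $8t^2-2$ | $4t^2$ | $0$ | $4t^2+2$ |
| $\tau$ | $8t^2$ | $0$ | $4t^2-2$ | $4t^2+2$ |

Therefore

$$E^\sigma(\epsilon)-E^\tau(\epsilon)=(1-\epsilon)\big((4t^2-2)\epsilon-2\big),$$

which is positive for $8/(d-8)<\epsilon<1$. Thus the threshold in Theorem 2.4 is best possible up to a constant factor.

### 3.2. Ties

**Example 3.2.** Take three data points with words $000$, $011$, $111$. Each channel separates four pairs, so Algorithm 2.5 may begin with channel 1. Its output then costs $4+2\epsilon+3\epsilon^3$, whereas $(2,3,1)$ costs $4+2\epsilon^2+3\epsilon^3$. This output is not optimal for any $\epsilon\in(0,1)$.

No efficient rule for breaking ties can be expected to repair this. We use Karp's theorem [6] that it is NP-complete to decide, given a graph and an integer $k$, whether the graph has a clique with $k$ vertices.

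**Proposition 3.3.** *Unless P = NP, no polynomial-time algorithm finds, for all data over arbitrary finite alphabets, a permutation which is optimal for all sufficiently small $\epsilon$.*

*Proof.* By Theorem 2.4, such a permutation lies in $\mathcal S$. Let $G$ be a simple graph with vertex set $N$. For $i\in N$, let $A_i$ consist of the edges of $G$ at $i$, together with $n-\deg(i)$ new elements belonging to $A_i$ alone. Let $X$ be the union of the $A_i$ and one further element $0$, so that $|X|\le n^2+1$. Put $p_i(x)=x$ for $x\in A_i$, and $p_i(x)=0$ otherwise.

Two distinct points agree in channel $i$ exactly if both lie outside $A_i$. If $I\subseteq N$ has $k$ elements and spans $g(I)$ edges of $G$, then $\left|\bigcup_{i\in I}A_i\right|=kn-g(I)$. Hence

$$c(I)=|X|+u(u-1),\qquad\text{where } u=|X|-kn+g(I)\ge1.$$

So, among sets of a given size, $c(I)$ is a strictly increasing function of $g(I)$.

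Let $\omega$ be the largest size of a clique in $G$. We claim that $V_k$ is the set of all $k$-cliques for $k\le\omega$. This is clear for $k=0$. If it holds for some $k<\omega$, then $c$ is constant on $V_k$. The lightest arcs leaving $V_k$ are therefore those whose endpoint spans the most edges of $G$. There is a $(k+1)$-clique, and every such clique is the endpoint of an arc leaving $V_k$. This proves the claim for $k+1$.

Consequently, every $\sigma\in\mathcal S$ begins with a clique of size $\omega$. We can then compute $\omega$ as the length of the longest initial segment of $\sigma$ which is a clique. □

Assuming P ≠ NP, and with the alphabet as part of the input, this confirms the expectation at the end of Section 2.3 of [2] that no polynomial-time algorithm is optimal for all $\epsilon$ below a prescribed threshold.

## 4. Conclusion

The optimality theorem of Bradley and Braun rests on a single fact: for $\epsilon<1/d$, one pair at distance $\epsilon^k$ costs more than $d$ pairs at distance $\epsilon^{k+1}$. This identifies all optimal permutations in that range, and the threshold has the right order of magnitude. A single descent takes time $O(n^2d)$, and it is exact in that range if it meets no tie. With ties it stays within a factor $1+d\epsilon$ of the optimum, while exact minimisation over unrestricted alphabets is NP-hard.
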